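\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,float,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}

\title{\textbf{Primal Methods for Strongly Monotone Variational Inequalities: Feasibility Rates Beyond $1/T$ and Matching Lower Bounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Yao et al.\ \cite{Yao2026} recently stated $\mathcal O(1/T)$ bounds on the optimality gap and the constraint violation of a primal method for strongly monotone variational inequalities with smooth convex constraints, and described the violation rate as tight. We show that it can be improved, and we determine the optimal rate. The operator is bounded on a ball but need not be Lipschitz. With one quadratic program over the active constraints per iteration, our Null-Step Constrained Gradient Method (NCGM) keeps the $\mathcal O(1/T)$ gap and has violation $\mathcal O(T^{-3/2})$ without any constraint qualification. The same iterates have violation $\mathcal O(T^{-2})$ whenever a Lagrange multiplier exists. These bounds do not depend on the number $m$ of constraints. If $m$ is fixed, or if all constraint gradients are available, the two rates become $\mathcal O(T^{-2})$ and $\mathcal O(T^{-3})$. All four rates are cases of one formula, which expresses the violation through the sensitivity of the problem to a relaxation of its constraints. The method adapts to this sensitivity and needs only the monotonicity constant and a radius. We prove lower bounds for randomized algorithms that match the formula up to absolute constants. The analysis also gives the optimal rate for the distance to the solution.
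\end{abstract}

\noindent\textbf{Keywords.} Variational inequality; functional constraints; primal methods; constraint violation; acceleration; lower bounds.

\noindent\textbf{Mathematics Subject Classification.} 90C33, 65K15, 90C25, 68Q25.

\section{Introduction}\label{sec:intro}

Many equilibrium problems, among them convex programs and games with shared constraints, ask for a point $x^*\in\cC$ with
\begin{equation}\label{eq:VI}
F(x^*)^\top(x-x^*)\ge0\qquad\text{for all }x\in\cC,
\end{equation}
where $\cC=\{x\in\R^d: g_i(x)\le0,\ i\in[m]\}$ and the $g_i$ are convex. A method that never projects onto $\cC$ may return an infeasible point $\hat x$. Its quality is therefore measured by two numbers, the weak gap and the constraint violation:
\begin{equation}\label{eq:measures}
\Gap(\hat x)=\max_{x\in\cC}F(x)^\top(\hat x-x),\qquad h(\hat x)=\max\{0,g_1(\hat x),\dots,g_m(\hat x)\}.
\end{equation}
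For strongly monotone operators that are not assumed Lipschitz, the best possible gap after $T$ queries has order $1/T$. We ask how small the violation can be at the same time.

\paragraph{Historical context.} When projections onto $\cC$ are available, feasibility is automatic. The optimal rates for nonsmooth problems then go back to Nemirovski and Yudin \cite{NY1983}, and Lipschitz operators are handled by the extragradient and mirror-prox methods \cite{Korpelevich1976,Nemirovski2004}. With nonlinear constraints, however, each projection is itself a constrained convex program.

\paragraph{Primal-dual methods.} Boob et al.\ \cite{Boob2023} treat \eqref{eq:VI} through the Lagrangian and need an optimal multiplier to exist. Zhang and Lan \cite{ZhangLan} accelerate smooth constrained minimization by placing all linearized constraints in the proximal step, with an analysis that assumes a KKT point. Wu et al.\ \cite{Wu2026} use linearized constraints for monotone variational inequalities and reach accuracy $\epsilon$ with $\mathcal O(1/\epsilon)$ operator evaluations and $\mathcal O(1/\sqrt\epsilon)$ Jacobian evaluations. They assume a Lipschitz operator, a KKT point and Slater's condition.

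\paragraph{Primal methods.} Muehlebach and Jordan \cite{MJ2022,MJ2025} developed gradient and momentum methods that constrain the velocity by linearizing only the active constraints. Zhang et al.\ \cite{Zhang2025} extended the gradient method to \eqref{eq:VI}. In the strongly monotone case they obtained gap $\mathcal O(1/T)$ and violation $\mathcal O(T^{-c})$ for each $c<1$. Zhou et al.\ \cite{Zhou2025} weakened the assumptions and reached violation $\widetilde{\mathcal O}(1/T)$. Yao et al.\ \cite[Theorem~3.1]{Yao2026} state the bound $\mathcal O(1/T)$ and call it tight by reference to \cite{Ouyang2021}. The lower bounds of \cite{Ouyang2021}, however, concern methods that access the constraints through matrix--vector products. They do not cover methods that solve quadratic programs (QPs) over linearized constraints. Table~\ref{tab:comparison} shows what such methods can achieve.

\begin{table}[htbp]
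\centering\small
\caption{Strongly monotone problems: Theorem~3.1 of \cite{Yao2026} and the present results. The symbol $\Theta$ indicates an upper bound from Section~\ref{sec:strong} matched in Section~\ref{sec:lower}.}
\label{tab:comparison}
\begin{tabular}{@{}p{4.1cm}p{2.7cm}p{3.2cm}p{3.2cm}@{}}
\toprule
\textbf{Aspect}&\textbf{Yao et al.}&\textbf{NCGM, active constraints, any $m$}&\textbf{NCGM, fixed $m$ or all gradients}\\
\midrule
Gap&$\mathcal O(1/T)$&$\Theta(1/T)$&$\Theta(1/T)$\\
Violation, no qualification&$\mathcal O(1/T)$&$\Theta(T^{-3/2})$&$\Theta(T^{-2})$\\
Violation, multiplier exists&$\mathcal O(1/T)$&$\Theta(T^{-2})$&$\Theta(T^{-3})$\\
Inputs&$\mu,R,L_F,T$&$\mu,R$&$\mu,R$\\
Feasible starting point&Required&Not required&Not required\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.} Let the constraints be $L_g$-Lipschitz and $\ell_g$-smooth. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, up to absolute constants, the optimal violation is
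\[
\frac{L_g\,r_T}{T^{3/2}}+\frac{\ell_g\,r_T^2}{T^2},
\]
where $r_T$ is the optimal distance to the solution. The first term disappears when all constraint gradients are available. The radius $r_T$ is determined by a scalar inequality (Definition~\ref{def:modulus}). It is constant without further assumptions, has order $T^{-1/2}$ when a multiplier exists, and takes the intermediate orders under H\"older-type conditions.

Several ingredients are borrowed. Linearizing at an extrapolated point and averaging the solutions of the subproblems is Nesterov's acceleration \cite{Nesterov2004}, in the form used in \cite{Lan2015,ZhangLan,DLL2024,Wu2026}. Leaving some iterates out of the average recalls Polyak's switching method \cite{Polyak1967} and the null steps of bundle methods. The exponent $3/2$ is familiar from acceleration with bounded moves \cite{MS2013,Carmon2020}, and multiplicative updates that replace a line search appear in \cite{Carmon2022}. What we add is a threshold on the step length that is coupled to the gap. Each null step pays for its own delay by lowering a potential that bounds the gap, while near-feasibility prevents this potential from becoming very negative. This feedback shrinks the threshold at the optimal rate, with no logarithmic loss. The lower bound adapts the classical chain and max-type instances \cite{NY1983,Nesterov2004} and the random rotation argument of \cite{WS2016}.

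Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:strong} presents and analyzes the method, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean, $B(x,r)$ is a closed ball, and $[m]=\{1,\dots,m\}$.

\begin{assumption}\label{ass:g}
The functions $g_i$ are convex and $L_g$-Lipschitz, and their gradients are $\ell_g$-Lipschitz, where $L_g,\ell_g>0$. The set $\cC$ is nonempty and lies in $B(0,D)$, where $D>0$.
\end{assumption}

\begin{assumption}\label{ass:F}
For some $R\ge2D$ and $\mu>0$, the operator $F$ is continuous on $B(0,R)$, and for all $x,y$ in this ball,
\[
\|F(x)\|\le L_F,\qquad (F(x)-F(y))^\top(x-y)\ge\mu\|x-y\|^2 .
\]
\end{assumption}

The hypotheses of \cite[Theorem~3.1]{Yao2026} imply these assumptions; the curvature condition imposed there is not needed. Problem \eqref{eq:VI} has a unique solution $x^*$ \cite{FP2003}. We write
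\[
\rho=L_F/\mu .
\]
Strong monotonicity at two antipodal points of $B(0,R)$ gives $4\mu R^2\le4L_FR$, so $R\le\rho$.

\paragraph{The velocity polytope and the two oracles.} Let $I_y=\{i:g_i(y)\ge0\}$ be the active set at $y$. The \emph{active oracle} at $y$ returns $F(y)$ and the triples $(i,g_i(y),\nabla g_i(y))$ for $i\in I_y$. The \emph{full oracle} returns $F(y)$ and the triples for all $i$. The methods of \cite{Zhang2025,Yao2026} use the active oracle and project onto the velocity polytope
\[
\mathcal V_\alpha(y)=\{v:\alpha g_i(y)+\nabla g_i(y)^\top v\le0,\ i\in I_y\}.
\]
We project onto polyhedra
\begin{equation}\label{eq:P}
P=\{w:g_i(p_i)+\nabla g_i(p_i)^\top(w-p_i)\le0,\ i\in J\},
\end{equation}
which contain $\cC$ by convexity. If $J=I_y$ and every $p_i$ equals $y$, then $P=y+\mathcal V_1(y)$, so the subproblem is the same kind of QP as in those papers. We also use their inexactness criterion: $w$ is an \emph{$\epsilon$-projection} of $z$ onto $P$ if $w\in P$ and $(z-w)^\top(x-w)\le\epsilon$ for all $x\in P$.

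\begin{lemma}[Inexact projections]\label{lem:proj}
Let $\|z\|\le R/2$ and $0\le\epsilon\le R^2/4$, and let $w$ be an $\epsilon$-projection of $z$ onto $P\supseteq\cC$. Then $\|w\|\le R$ and
\begin{equation}\label{eq:fejer}
\|w-x\|^2+\|w-z\|^2\le\|z-x\|^2+2\epsilon\qquad\text{for all }x\in\cC .
\end{equation}
\end{lemma}

\begin{proof}
Expanding $\|(z-w)-(x-w)\|^2$ gives \eqref{eq:fejer}. For $x\in\cC$ we also have
$\|w-\frac{z+x}2\|^2-\frac14\|z-x\|^2=(z-w)^\top(x-w)\le\epsilon$. Hence
\[
\|w\|^2\le\tfrac12\|z+x\|^2+\tfrac12\|z-x\|^2+2\epsilon=\|z\|^2+\|x\|^2+2\epsilon\le R^2.\qedhere
\]
\end{proof}

\paragraph{Sensitivity to relaxation.} For $\delta\ge0$, define
\begin{equation}\label{eq:omega}
\omega(\delta)=\sup\Bigl\{\tfrac1\mu F(x^*)^\top(x^*-x)-\tfrac14\|x-x^*\|^2:\ x\in B(0,R),\ h(x)\le\delta\Bigr\}.
\end{equation}
This function measures how badly \eqref{eq:VI} can fail at a $\delta$-feasible point. It is nondecreasing, and
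\begin{equation}\label{eq:omegatriv}
0\le\omega(\delta)\le\|F(x^*)\|^2/\mu^2\le\rho^2 .
\end{equation}

\begin{definition}\label{def:modulus}
A \emph{modulus} is a nondecreasing function $\Omega:(0,\infty)\to[0,\rho^2]$ such that $\Omega(k\delta)\le k^{3/5}\Omega(\delta)$ for all $k\ge1$ and $\delta>0$. Given a modulus, a constant $M\in\{0,L_g\}$ and $T\ge1$, set
\[
\Delta_T(r)=\frac{Mr}{T^{3/2}}+\frac{\ell_gr^2}{T^2},\qquad
r_T=\min\Bigl\{r\ge\frac\rho{\sqrt T}:\ \Omega(\Delta_T(r))\le r^2\Bigr\},\qquad
E_T=\Delta_T(r_T).
\]
\end{definition}

Every problem satisfies $\omega\le\Omega$ for the modulus $\Omega\equiv\rho^2$, for which $r_T=\rho$. The exponent $3/5$ does not limit the asymptotic rates: Corollary~\ref{cor:rates} shows that a modulus of order $\delta^{3/5}$ already gives the smallest possible radius $\rho/\sqrt T$ for large $T$.

\begin{lemma}[Regularity of the radius]\label{lem:radius}
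The radius $r_T$ is well defined and at most $\rho$. Either $r_T=\rho/\sqrt T$ or $\Omega(E_T)=r_T^2$. For $1\le S\le T$,
\[
r_T\le r_S\le(T/S)^{3/2}r_T,\qquad E_T\le E_S\le(T/S)^5E_T .
\]
\end{lemma}

\begin{proof}
Monotonicity and the growth condition make $\Omega$ continuous. The set defining $r_T$ is therefore closed, and it contains $\rho$. If its minimum exceeds $\rho/\sqrt T$, continuity forces $\Omega(E_T)=r_T^2$.

Since $\Delta_T\le\Delta_S$, the number $r_S$ belongs to the set defining $r_T$. Thus $r_T\le r_S$ and $E_T\le E_S$. Next let $k=T/S$ and $r=k^{3/2}r_T\ge\rho/\sqrt S$. Then $\Delta_S(r)\le k^5E_T$, so $\Omega(\Delta_S(r))\le k^3r_T^2=r^2$. Hence $r_S\le r$ and $E_S\le k^5E_T$.
\end{proof}

\section{Strongly Monotone Operators: Accelerating Feasibility}\label{sec:strong}

Algorithm~\ref{alg} maintains an output $x_t$, a search point $z_t$ and a scalar $u_t$ that controls the step length. It projects $z_{t-1}$ onto linearized constraints. If the projection is short, the step is \emph{serious}: the projected point enters the average and the operator is evaluated there. Otherwise the step is \emph{null} and the output does not move.

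The algorithm has three modes.
\begin{itemize}
\item \emph{Active} mode uses the active oracle and solves one QP per iteration.
\item \emph{Full} mode uses the full oracle and solves one QP per iteration.
\item \emph{Completed} mode uses the active oracle. It adds the constraints that become active at the trial point and solves the QP again, so it solves at most $m+1$ QPs per iteration.
\end{itemize}
An iteration makes at most two oracle calls in the first two modes and at most $m+3$ in the third. In every mode it uses at most one value of $F$. Throughout this section,
\[
M=L_g\ \text{ in active mode},\qquad M=0\ \text{ in full and completed modes}.
\]

\begin{algorithm}[H]
\caption{NCGM}\label{alg}
\begin{algorithmic}[1]
\Require $\mu$, $R$, a mode, and any $x_0\in B(0,R/2)$
\State $z_0=x_0$, $u_0=2R^2$
\For{$t=1,2,\dots$}
\State $\theta_t=8/(t+7)$, \quad $y_t=(1-\theta_t)x_{t-1}+\theta_tz_{t-1}$
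\State $J=[m]$ in full mode and $J=I_{y_t}$ otherwise; \quad $p_i=y_t$ for $i\in J$
\Repeat
\State Let $w_t$ be a $(\theta_t^2R^2/4)$-projection of $z_{t-1}$ onto the polyhedron \eqref{eq:P}
\State $\tilde x=(1-\theta_t)x_{t-1}+\theta_tw_t$; \quad call $w_t$ \emph{short} if $\|w_t-z_{t-1}\|^2\le\theta_tu_{t-1}$
\State $J'=I_{\tilde x}\setminus J$ if the mode is completed and $w_t$ is short; otherwise $J'=\emptyset$
\State $p_i=\tilde x$ for $i\in J'$, \quad $J\gets J\cup J'$
\Until{$J'=\emptyset$}
\If{$w_t$ is short}\Comment{serious step}
\State $x_t=\tilde x$, \quad $z_t=\proj_{B(0,R/2)}\bigl(w_t-\theta_tF(w_t)/\mu\bigr)$
\State $\nu_t=\theta_t^2\bigl(R^2+\|F(w_t)\|^2/\mu^2\bigr)$, \quad $u_t=(1-\theta_t/2)u_{t-1}+\nu_t$
\Else\Comment{null step}
\State $x_t=x_{t-1}$, \quad $z_t=\proj_{B(0,R/2)}(w_t)$
\State $\nu_t=\theta_t^2R^2$, \quad $u_t=(1+\theta_t/2)u_{t-1}+\nu_t$
\EndIf
\EndFor
\end{algorithmic}
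\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:g} and~\ref{ass:F}, Algorithm~\ref{alg} satisfies, in every mode and for every $T\ge1$,
\begin{align}
\Gap(x_T)&\le\frac{10L_F^2}{\mu T},\label{eq:gap}\\
h(x_T)&\le363\,\frac{M\rho}{T^{3/2}}+2^{17}\,\frac{\ell_g\rho^2}{T^2}.\label{eq:feas}
\end{align}
Moreover, there is an absolute constant $C$ such that, for every modulus $\Omega$ with $\omega\le\Omega$ on $(0,\infty)$,
\begin{equation}\label{eq:adaptive}
h(x_T)\le CE_T,\qquad\|x_T-x^*\|^2\le Cr_T^2 .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:proj} and convexity, all iterates and trial points lie in $B(0,R)$. At $t=1$ we have $\theta_1=1$, and \eqref{eq:fejer} gives $\|w_1-z_0\|^2\le\frac32R^2\le u_0$ in every pass. So the first step is serious. Within iteration $t$ we abbreviate $\theta=\theta_t$. We will use
\begin{equation}\label{eq:basic}
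\nu_t\le2\theta^2\rho^2\quad(t\ge1),\qquad\theta=(1-\theta/8)\,\theta_{t-1}\quad(t\ge2).
\end{equation}

\paragraph{Optimality.} For $x\in\cC$, let
\[
Q_x(y)=\tfrac2\mu F(x)^\top(y-x)+\|y-x\|^2,\qquad
G_t=\max_{x\in\cC}\bigl\{Q_x(x_t)+\|z_t-x\|^2\bigr\}.
\]
Then $\Gap(x_t)\le\mu G_t/2$. The potential $G_t$ may be negative.

Consider a serious step and fix $x\in\cC\subseteq B(0,R/2)$. Nonexpansiveness of the projection and strong monotonicity give
\begin{align*}
\|z_t-x\|^2&\le\|w_t-x\|^2-\tfrac{2\theta}\mu F(w_t)^\top(w_t-x)+\tfrac{\theta^2}{\mu^2}\|F(w_t)\|^2\\
&\le(1-\theta)\|w_t-x\|^2-\theta Q_x(w_t)+\tfrac{\theta^2}{\mu^2}\|F(w_t)\|^2 .
\end{align*}
Add the convexity inequality $Q_x(x_t)\le(1-\theta)Q_x(x_{t-1})+\theta Q_x(w_t)$, and bound $\|w_t-x\|^2$ by $\|z_{t-1}-x\|^2+\theta^2R^2/2$ using \eqref{eq:fejer}. In a null step, $x_t=x_{t-1}$, and \eqref{eq:fejer} gives $\|z_t-x\|^2\le\|z_{t-1}-x\|^2-\theta u_{t-1}+\theta^2R^2/2$. Maximizing over $x$, we obtain
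\begin{equation}\label{eq:G}
G_t\le\begin{cases}(1-\theta)G_{t-1}+\nu_t&\text{in a serious step},\\ G_{t-1}-\theta u_{t-1}+\nu_t&\text{in a null step}.\end{cases}
\end{equation}
In particular $G_1\le\nu_1\le u_1$. Comparing \eqref{eq:G} with the update of $u_t$ shows by induction that $G_t\le u_t$ for all $t\ge1$. Consequently $G_t\le(1-\theta)G_{t-1}+\nu_t$ holds in null steps too.

We claim that
\begin{equation}\label{eq:Gup}
G_t\le\tfrac{16}7\theta_t\rho^2 .
\end{equation}
This holds at $t=1$ because $G_1\le2\rho^2$. For $t\ge2$, \eqref{eq:basic} gives $(1-\theta)\theta_{t-1}\le(1-7\theta/8)\theta$, so by induction $G_t\le\frac{16}7(1-7\theta/8)\theta\rho^2+2\theta^2\rho^2=\frac{16}7\theta\rho^2$. Thus $\Gap(x_T)\le64\mu\rho^2/(7(T+7))$, which implies \eqref{eq:gap}.

Taking $x=x^*$ in the definition of $G_t$ and using \eqref{eq:omega} gives a bound in the other direction:
\begin{equation}\label{eq:Glow}
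G_t\ge\tfrac12\|x_t-x^*\|^2-2\omega(h(x_t)).
\end{equation}

\paragraph{Feasibility.} We prove by induction that, for all $t\ge1$,
\begin{equation}\label{eq:H}
h(x_t)\le H_t(u_t),\qquad\text{where }H_t(u)=M\sqrt{2\theta_t^3u}+16\ell_g\theta_t^2u .
\end{equation}

\emph{Case 1: the step is serious.} Every pass of the inner loop was short, and $u_{t-1}\le2u_t$. Since $\tilde x-y_t=\theta(w_t-z_{t-1})$, the point $x_t$ and all the $p_i$ lie within distance $\sqrt{2\theta^3u_t}$ of $y_t$.

Let $i\notin J$. In active mode $g_i(y_t)<0$, so $g_i(x_t)\le L_g\sqrt{2\theta^3u_t}$. In completed mode $g_i(x_t)<0$ by the stopping rule. In full mode there is no such $i$. Thus $g_i(x_t)\le H_t(u_t)$.

Let $i\in J$. The linearization of $g_i$ at $p_i$ is at most $h(x_{t-1})$ at $x_{t-1}$ and at most $0$ at $w_t$. By smoothness,
\begin{equation}\label{eq:inJ}
g_i(x_t)\le(1-\theta)h(x_{t-1})+\tfrac{\ell_g}2\|x_t-p_i\|^2\le(1-\theta)h(x_{t-1})+4\ell_g\theta^3u_t .
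\end{equation}
For $t=1$ this is at most $H_1(u_1)$, because $\theta_1=1$. For $t\ge2$, the inequality $u_t\ge(1-\theta/2)u_{t-1}$ and \eqref{eq:basic} give
\[
\theta^3u_t\ge(1-7\theta/8)\,\theta_{t-1}^3u_{t-1},\qquad
\theta^2u_t\ge(1-3\theta/4)\,\theta_{t-1}^2u_{t-1}.
\]
Since $(1-\theta)^2\le1-7\theta/8$ and $1-\theta\le(1-\theta/4)(1-3\theta/4)$, it follows that
\[
(1-\theta)H_{t-1}(u_{t-1})\le M\sqrt{2\theta^3u_t}+16(1-\theta/4)\ell_g\theta^2u_t=H_t(u_t)-4\ell_g\theta^3u_t .
\]
Together with \eqref{eq:inJ}, this proves \eqref{eq:H}.

\emph{Case 2: the step is null.} Then $N=t+7\ge9$, and
\[
(1-\theta/8)^3(1+\theta/2)=\frac{(N-1)^3(N+4)}{N^4}=1+\frac{N^2(N-9)+11N-4}{N^4}\ge1 .
\]
Hence $\theta^ju_t\ge\theta_{t-1}^ju_{t-1}$ for $j=2,3$, and $h(x_t)=h(x_{t-1})\le H_{t-1}(u_{t-1})\le H_t(u_t)$.

\paragraph{Control of the threshold.} Let $(b_t)_{t\ge1}$ be any sequence such that
\begin{equation}\label{eq:b}
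(t+7)^3b_t\ \text{ is nondecreasing},\qquad b_t\ge128\max\bigl\{\theta_t\rho^2,\ \omega(H_t(b_t))\bigr\}.
\end{equation}
We prove by induction that
\begin{equation}\label{eq:ind}
u_t\le b_t,\qquad|G_t|\le b_t/16,\qquad u_t+G_t\le b_t/2 .
\end{equation}
The upper bound $G_t\le b_t/56$ always holds by \eqref{eq:Gup}. Also, by \eqref{eq:H} and \eqref{eq:b},
\begin{equation}\label{eq:impl}
u_t\le b_t\quad\Longrightarrow\quad\omega(h(x_t))\le b_t/128 .
\end{equation}
At $t=1$ we have $u_1\le3\rho^2$, $G_1\le2\rho^2$ and $b_1\ge128\rho^2$. With \eqref{eq:Glow} and \eqref{eq:impl}, this gives \eqref{eq:ind}.

Let $t\ge2$. From \eqref{eq:basic} and \eqref{eq:b},
\[
b_t\ge(1-\theta/8)^3b_{t-1}\ge(1-3\theta/8)b_{t-1}\ge b_{t-1}/2,\qquad\nu_t\le\theta b_{t-1}/64 .
\]
Adding the update of $u_t$ to \eqref{eq:G} gives, for both kinds of step,
\begin{align*}
u_t+G_t&\le(1-\tfrac\theta2)(u_{t-1}+G_{t-1})+\tfrac\theta2|G_{t-1}|+2\nu_t\\
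&\le\Bigl(1-\frac\theta2+\frac\theta{16}+\frac\theta{16}\Bigr)\frac{b_{t-1}}2\le\frac{b_t}2 .
\end{align*}
In a serious step, $u_t\le(1-\theta/2+\theta/64)b_{t-1}\le b_t$, so $\omega(h(x_t))\le b_t/128$ by \eqref{eq:impl}. In a null step, $\omega(h(x_t))=\omega(h(x_{t-1}))\le b_{t-1}/128\le b_t/64$. In both cases \eqref{eq:Glow} yields $G_t\ge-b_t/32$, and then $u_t\le b_t/2-G_t\le b_t$. This proves \eqref{eq:ind}. By \eqref{eq:H}, \eqref{eq:Glow} and \eqref{eq:impl},
\begin{equation}\label{eq:final}
h(x_t)\le H_t(b_t),\qquad\|x_t-x^*\|^2\le2G_t+4\omega(h(x_t))\le b_t .
\end{equation}

\paragraph{Choice of the sequence.} By \eqref{eq:omegatriv}, the constant sequence $b_t=128\rho^2$ satisfies \eqref{eq:b}. Then \eqref{eq:final} gives \eqref{eq:feas}.

Given a modulus $\Omega\ge\omega$, take $b_t=2^{35}r_N^2$ with $N=t+7$. Lemma~\ref{lem:radius} shows that $N^3b_t$ is nondecreasing, and $128\theta_t\rho^2=2^{10}\rho^2/N\le b_t$. Furthermore,
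\[
H_t(b_t)=2^{45/2}\frac{Mr_N}{N^{3/2}}+2^{45}\frac{\ell_gr_N^2}{N^2}\le2^{45}E_N ,
\]
so $128\,\omega(H_t(b_t))\le2^7\cdot2^{27}\,\Omega(E_N)\le2^{34}r_N^2\le b_t$. Thus \eqref{eq:b} holds. Since $r_{T+7}\le r_T$ and $E_{T+7}\le E_T$, \eqref{eq:final} proves \eqref{eq:adaptive} with $C=2^{45}$.
\end{proof}

We have not optimized the constants in \eqref{eq:feas} and \eqref{eq:adaptive}. Neither they nor the modulus enter the algorithm.

\begin{corollary}[Explicit rates]\label{cor:rates}
Let Assumptions~\ref{ass:g} and~\ref{ass:F} hold.

\textup{(i)} Suppose that $\lambda\in\R^m_+$ satisfies $F(x^*)+\sum_i\lambda_i\nabla g_i(x^*)=0$ and $\lambda_ig_i(x^*)=0$ for all $i$. Let $\Lambda>0$ be an upper bound on $\sum_i\lambda_i$. Then, for $T\ge\max\{1,(2M\Lambda/L_F)^3,(2\ell_g\Lambda/\mu)^{3/4}\}$,
\[
h(x_T)\le C\Bigl(\frac{M\rho}{T^2}+\frac{\ell_g\rho^2}{T^3}\Bigr),\qquad\|x_T-x^*\|^2\le\frac{C\rho^2}T .
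\]

\textup{(ii)} Let $\Omega(\delta)=\rho^2\min\{1,(\delta/\sigma)^q\}$ with $\sigma>0$ and $0\le q\le3/5$. As $T\to\infty$ with the other parameters fixed,
\[
E_T=\Theta\bigl(T^{-\min\{2,\,3/(2-q)\}}\bigr)\ \text{ if }M=L_g,\qquad
E_T=\Theta\bigl(T^{-\min\{3,\,2/(1-q)\}}\bigr)\ \text{ if }M=0 .
\]
\end{corollary}

\begin{proof}
(i) Convexity and complementarity give $F(x^*)^\top(x^*-x)\le\sum_i\lambda_ig_i(x)\le\Lambda h(x)$. With $\sigma=\mu\rho^2/\Lambda$ and \eqref{eq:omegatriv},
\[
\omega(\delta)\le\rho^2\min\{1,\delta/\sigma\}\le\rho^2\min\{1,(\delta/\sigma)^{3/5}\}=:\Omega(\delta).
\]
The condition on $T$ gives $\Delta_T(\rho/\sqrt T)=M\rho T^{-2}+\ell_g\rho^2T^{-3}\le\sigma T^{-5/3}$. Hence $r_T=\rho/\sqrt T$, and \eqref{eq:adaptive} applies.

(ii) Uniformly in $0<r\le\rho$, the quantity $\Delta_T(r)$ has order $rT^{-3/2}$ if $M=L_g$ and order $r^2T^{-2}$ if $M=0$. Solving $\Omega(\Delta_T(r))\le r^2$ shows that $r_T^2$ has order $T^{-\min\{1,3q/(2-q)\}}$ and $T^{-\min\{1,2q/(1-q)\}}$, respectively. Substitute these into $\Delta_T$.
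\end{proof}

\begin{remark}
A multiplier exists under Slater's condition, and also when the active gradients at $x^*$ are linearly independent. In part (i), its size affects only the time at which the bound starts to apply. A H\"older error bound gives a modulus as in part (ii), because $F(x^*)^\top(x^*-x)\le L_F\dist(x,\cC)$.
\end{remark}

\section{Lower Complexity Bounds for the Active and Full Oracles}\label{sec:lower}

We consider arbitrary randomized algorithms that make $T$ oracle calls in $B(0,R)$ and return a point $\hat x\in B(0,R)$. Memory and computation are unrestricted. The algorithm knows all constants and the modulus, and it knows that the origin is feasible. It can therefore achieve zero violation by returning the origin. The theorem shows that any output with violation much smaller than $E_T$ has a gap bounded away from zero.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix $\mu,L_F,L_g,\ell_g>0$, a modulus $\Omega$ and an integer $T\ge\max\{1,\ell_g\rho/L_g\}$. Let $D=2\rho/7$ and $R=5\rho/7$. Put $M=L_g$ for the active oracle and $M=0$ for the full oracle.

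In every sufficiently large dimension and for every randomized algorithm, there is a problem satisfying Assumptions~\ref{ass:g} and~\ref{ass:F}, with $0\in\cC$ and $\omega\le\Omega$, on which both of the following hold with probability at least $9/10$:
\begin{gather}
\|\hat x-x^*\|\ge c\,r_T,\label{eq:lbdist}\\
h(\hat x)\ge c\,E_T\quad\text{or}\quad\Gap(\hat x)\ge\frac{L_F^2}{1225\,\mu}.\label{eq:lbfeas}
\end{gather}
The problem has at most $2T+1$ constraints, and only two in the case of the full oracle. If $r_T=\rho/\sqrt T$, it satisfies $F(x^*)=0$, so that $\lambda=0$ is a multiplier.
\end{theorem}

\begin{proof}
Measure lengths in units of $\rho/7$ and operator values in units of $L_F/7$. The statement is invariant under this rescaling, so we may assume that $\mu=1$, $\rho=L_F=7$, $D=2$ and $R=5$. The gap bound in \eqref{eq:lbfeas} becomes $1/25$. Set
\[
n=2T,\qquad r=2^{-11}r_T\le\frac1{200},\qquad a=\frac r{\sqrt n},\qquad\gamma=\frac a{8n},\qquad\zeta=\frac\gamma{10}.
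\]
Fix a unit vector $e$, and let $v_1,\dots,v_n$ be orthonormal vectors orthogonal to $e$. For $i\in[n]$, define
\[
\xi_0(x)=a\,e^\top x,\qquad\xi_i(x)=v_i^\top x,\qquad\chi_i(x)=\xi_{i-1}(x)-\xi_i(x)-\gamma .
\]
The affine map $\chi=(\chi_1,\dots,\chi_n)$ is $2$-Lipschitz. The point $\bar x=e+a\sum_iv_i$ satisfies $\|\bar x-e\|=r$, and $\chi_i=-\gamma$ at every multiple of $\bar x$.

\paragraph{The constraints.} We index the constraints from $0$. The function
\[
g_0(x)=\min\{L_g,\ell_g\}\bigl(\sqrt{1+\|x\|^2}-\sqrt5\bigr)
\]
is convex, $L_g$-Lipschitz and $\ell_g$-smooth, and $\{g_0\le0\}=B(0,2)$. The remaining constraints depend on which term of $E_T$ is larger.

If $Mr_TT^{-3/2}>\ell_gr_T^2T^{-2}$, which can happen only for the active oracle, we use the \emph{linear family}
\[
g_i=\frac{L_g}2\chi_i\quad(i\in[n]),\qquad\delta_0=\frac{L_g\gamma}2=\frac{L_gr}{16n^{3/2}} .
\]
Otherwise let $\psi(s)=\int_0^s\min\{\ell_g\tau/4,L_g/2\}\,d\tau$ and use the \emph{smooth family}
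\[
g_1(x)=\psi(\|\chi(x)_+\|)-\delta_0,\qquad\delta_0=\psi(\sqrt n\gamma)=\frac{\ell_gr^2}{512n^2}.
\]
Here $\chi_+$ is the componentwise positive part. The last equality holds because $T\ge7\ell_g/L_g$ implies $\sqrt n\gamma\le2L_g/\ell_g$. The map $y\mapsto\psi(\|y_+\|)$ is the Moreau envelope of $\frac{L_g}2\dist(\cdot,\R^n_-)$ with parameter $4/\ell_g$. It is thus convex, $(L_g/2)$-Lipschitz and $(\ell_g/4)$-smooth, so $g_1$ is convex, $L_g$-Lipschitz and $\ell_g$-smooth.

The larger term of $E_T$ is at least $E_T/2$. In both families, therefore,
\begin{equation}\label{eq:delta0}
\delta_0\ge2^{-34}E_T .
\end{equation}
Let $K=\{x:g_i(x)\le0\text{ for all }i\ge1\}$, so that $\cC=K\cap B(0,2)$. At every multiple of $\bar x$ we have $g_i=-\delta_0$ for $i\ge1$. In particular $0\in\cC$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:K}
\{x:\chi(x)\le0\}\subseteq K\subseteq\Bigl\{x:\sum_i\chi_i(x)_+\le n\gamma\Bigr\}.
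\end{equation}

\paragraph{The operator.} In both cases below, $F$ is continuous, $1$-strongly monotone and bounded by $7$ on $B(0,5)$. We show that $\|x^*-e\|\le r$ and $\omega\le\Omega$.

\emph{Case 1: $r_T>\rho/\sqrt T$.} Let $F(x)=x-e$. Since $\bar x\in K$, the point $x^*=\proj_K(e)$ satisfies $\|x^*-e\|\le r$ and $\|\bar x-x^*\|\le r$. It lies in $B(0,2)$, so it solves \eqref{eq:VI}. If $h(x)\le\delta$, then $(\delta_0x+\delta\bar x)/(\delta_0+\delta)\in K$ by convexity. The optimality condition of the projection at this point gives
\[
F(x^*)^\top(x^*-x)\le\frac\delta{\delta_0}F(x^*)^\top(\bar x-x^*)\le\frac\delta{\delta_0}r^2 .
\]
With \eqref{eq:omegatriv}, we obtain $\omega(\delta)\le r^2\min\{1,\delta/\delta_0\}$. Lemma~\ref{lem:radius} gives $\Omega(E_T)=r_T^2$, so \eqref{eq:delta0} implies $\Omega(\delta_0)\ge2^{-102/5}r_T^2\ge r^2$. Hence $\Omega(\delta)\ge r^2\min\{1,(\delta/\delta_0)^{3/5}\}\ge\omega(\delta)$.

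\emph{Case 2: $r_T=\rho/\sqrt T$.} Here $na=r\sqrt n\le1$. Put $\pi_i=a-i\gamma/2\in(0,a)$ and
\[
\varphi(p)=\max\{0,\pi_1-\xi_1(p),\dots,\pi_n-\xi_n(p)\},\qquad
\varphi_\zeta(x)=\min_p\Bigl\{\varphi(p)+\frac{\|p-x\|^2}{2\zeta}\Bigr\}.
\]
Let $F(x)=x-e+\nabla\varphi_\zeta(x)$. The minimizer $p$ is characterized by $(x-p)/\zeta\in\partial\varphi(p)$, and this vector equals $\nabla\varphi_\zeta(x)$. In particular,
\begin{equation}\label{eq:grad}
\nabla\varphi_\zeta(x)\in\conv\{0,-v_1,\dots,-v_n\},\qquad\|p-x\|\le\zeta .
\end{equation}
Consider $x^*=e+\sum_i\pi_iv_i/(1+\zeta)$ and $p^*=e+\sum_i\pi_iv_i$. All pieces of $\varphi$ vanish at $p^*$, and $\sum_i\pi_i\le1$. Thus $(x^*-p^*)/\zeta=e-x^*$ belongs to $\partial\varphi(p^*)$, and $F(x^*)=0$. We also have $\|x^*-e\|\le r$ and $\chi_i(x^*)\le\zeta-\gamma/2<0$ for every $i$. So $x^*\in\cC$ is the solution, and $\omega\equiv0$ by \eqref{eq:omegatriv}.

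\paragraph{Information revealed by a query.} For $j\in[n]$, define the \emph{$j$-truncated} problem by deleting the functions $\chi_i$ and the pieces $\pi_i-\xi_i$ with $i>j$. It depends only on $v_1,\dots,v_j$. We claim that if
\begin{equation}\label{eq:small}
|\xi_i(x)|\le\zeta\qquad\text{for all }i\ge j,
\end{equation}
then the true and the $j$-truncated problems give the same answer at $x$.

For $i>j$ we have $\chi_i(x)\le2\zeta-\gamma<0$. In the linear family, the active oracle omits these constraints. In the smooth family, these components do not affect $g_1$ near $x$. For the operator of Case~2, let $p\in B(x,\zeta)$ and $i>j$. Then
\[
(\pi_i-\xi_i(p))-(\pi_j-\xi_j(p))\le-\gamma/2+4\zeta<0 .
\]
So $\varphi$ agrees with its truncation on $B(x,\zeta)$. This ball contains the proximal points of both functions, which therefore coincide. The claim follows.

Now draw $(v_1,\dots,v_n)$ uniformly among orthonormal families in $e^\perp$, and fix the random seed of the algorithm. Simulate the algorithm, answering its $j$th query $x^j$ with the $j$-truncated problem, and call its output $x^{T+1}$. Then $x^j$ depends only on $v_1,\dots,v_{j-1}$. Given these vectors, each $v_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension $d-j\ge d-n$. Hence $\mathbb E[\xi_i(x^j)^2]\le25/(d-n)$.

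There are at most $n^2$ pairs $(i,j)$. For $d\ge n+250n^2/\zeta^2$, Markov's inequality and a union bound show that, with probability at least $9/10$, each $x^j$ with $j\le T+1$ satisfies \eqref{eq:small}. On this event the simulation coincides with the true run, by the claim and induction on $j$. By Fubini's theorem there is a fixed family $(v_i)$ for which, with probability at least $9/10$ over the seed,
\begin{equation}\label{eq:hidden}
|\xi_i(\hat x)|\le\zeta\qquad\text{for }T<i\le n .
\end{equation}
We assume \eqref{eq:hidden} from now on.

\paragraph{Distance.} Since $\|x^*-e\|\le r$, we have $\xi_0(x^*)\ge a(1-r)$. By \eqref{eq:K},
\[
\xi_j(x^*)=\xi_0(x^*)-\sum_{i\le j}(\chi_i(x^*)+\gamma)\ge a(1-r)-2n\gamma=a\bigl(\tfrac34-r\bigr).
\]
Thus $\xi_j(x^*)-\xi_j(\hat x)\ge a/2$ for the $n/2$ indices $j>T$. This gives $\|\hat x-x^*\|^2\ge r^2/8$, which is \eqref{eq:lbdist}.

\paragraph{Violation or gap.} Suppose first that $\xi_j(\hat x)\ge a/2=4n\gamma$ for some $j\in\{0,\dots,n\}$. Then $j<n$ by \eqref{eq:hidden}, and
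\[
\sum_{i>j}\chi_i(\hat x)=\xi_j(\hat x)-\xi_n(\hat x)-(n-j)\gamma\ge2n\gamma .
\]
Hence $\max_i\chi_i(\hat x)\ge2\gamma$ and $\|\chi(\hat x)_+\|\ge2\sqrt n\gamma$. Since $\psi(2s)\ge2\psi(s)$, we get $h(\hat x)\ge\delta_0$ in both families. By \eqref{eq:delta0}, the first alternative in \eqref{eq:lbfeas} holds.

Otherwise $\xi_j(\hat x)<a/2$ for all $j$, and in particular $e^\top\hat x<1/2$. Take $x=\frac34\bar x\in\cC$. Then $x-e=-\frac14e+\frac34(\bar x-e)$ and $\|\hat x-x\|\le6$, so
\[
(x-e)^\top(\hat x-x)\ge\tfrac1{16}-\tfrac92r\ge\tfrac1{25}.
\]
Moreover $v_i^\top(\hat x-x)<0$ for every $i$, so in Case~2 we have $\nabla\varphi_\zeta(x)^\top(\hat x-x)\ge0$ by \eqref{eq:grad}. In both cases $\Gap(\hat x)\ge F(x)^\top(\hat x-x)\ge1/25$.
\end{proof}

\begin{remark}[Optimality of NCGM]
By Lemma~\ref{lem:radius}, changing $T$ by a constant factor changes $r_T$ and $E_T$ only by constant factors. The active and full modes make at most two calls per iteration, so they match Theorem~\ref{thm:lower} up to absolute constants for every modulus. The choices $\Omega\equiv\rho^2$ and $\Omega\equiv0$ give the lower bounds in the two violation rows of Table~\ref{tab:comparison}. The full-oracle bound uses two constraints and also applies to the weaker active oracle. Hence, for each fixed $m\ge2$, the completed mode has the optimal order in $T$, with a constant that depends on $m$.
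\end{remark}

\begin{remark}[The gap]
The same construction recovers the classical order $1/T$ for the gap. Take $\Omega\equiv0$ and keep only the constraint $g_0$. The solution and the estimate \eqref{eq:lbdist} are unchanged. In the normalized units, $x=x^*+(\hat x-x^*)/7$ is feasible, and $F(x^*)=0$ gives
\[
\Gap(\hat x)\ge6F(x)^\top(x-x^*)\ge\tfrac6{49}\|\hat x-x^*\|^2\ge6c^2/T .
\]
\end{remark}

\begin{remark}[Last-iterate convergence]
Theorem~7.1 of \cite{Yao2026} asserts $\|x_T-x^*\|^2\le C_1/T$ with $C_1$ depending only on $L_F,\mu,D,L_g,\ell_g$. Inequality \eqref{eq:lbdist} with $\Omega\equiv\rho^2$ shows that no algorithm has such a guarantee. Our instances satisfy the curvature condition of that paper, since $g_0$ has a positive definite Hessian. The argument given there uses $\mu\|x_t-x^*\|^2\le F(x_t)^\top(x_t-x^*)$, which can fail when $x_t$ is infeasible. The function $\omega$ accounts for this failure, and Corollary~\ref{cor:rates}(i) recovers the rate $1/T$ for NCGM when a multiplier exists.
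\end{remark}

\section{Conclusion}\label{sec:conclusion}

For strongly monotone variational inequalities with smooth convex constraints, the violation of a primal method can decay polynomially faster than its gap. The optimal exponent ranges from $3/2$ to $3$. It is determined by the constraint information available and by the sensitivity of the problem to relaxation, and NCGM attains it without knowing that sensitivity.

Two questions are left open. First, for the active oracle we have determined the rate for fixed $m$ and for $m\ge2T+1$, but not the joint dependence on $m$ and $T$ in between. Second, our hard instances have $D$ comparable to $L_F/\mu$. When $D$ is much smaller, the optimal dependence on this ratio remains to be found.

\begin{thebibliography}{99}\small

\bibitem{Boob2023} D.~Boob, Q.~Deng, and M.~Khalafi. First-order methods for stochastic variational inequality problems with function constraints. arXiv:2304.04778.

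\bibitem{Carmon2022} Y.~Carmon, D.~Hausler, A.~Jambulapati, Y.~Jin, and A.~Sidford. Optimal and adaptive Monteiro--Svaiter acceleration. \emph{NeurIPS}, 2022.

\bibitem{Carmon2020} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford, and K.~Tian. Acceleration with a ball optimization oracle. \emph{NeurIPS}, 2020.

\bibitem{DLL2024} Q.~Deng, G.~Lan, and Z.~Lin. Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319.

\bibitem{FP2003} F.~Facchinei and J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.

\bibitem{Korpelevich1976} G.~M. Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Matematicheskie Metody}, 12:747--756, 1976.

\bibitem{Lan2015} G.~Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Math. Program.}, 149:1--45, 2015.

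\bibitem{MS2013} R.~D.~C. Monteiro and B.~F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.}, 23:1092--1125, 2013.

\bibitem{MJ2022} M.~Muehlebach and M.~I. Jordan. On constraints in first-order optimization: A view from non-smooth dynamical systems. \emph{J. Mach. Learn. Res.}, 23, 2022.

\bibitem{MJ2025} M.~Muehlebach and M.~I. Jordan. Accelerated first-order optimization under nonlinear constraints. \emph{Math. Program.}, 2025.

\bibitem{Nemirovski2004} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.}, 15:229--251, 2004.

\bibitem{NY1983} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

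\bibitem{Nesterov2004} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{Ouyang2021} Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.}, 185:1--35, 2021.

\bibitem{Polyak1967} B.~T. Polyak. A general method for solving extremal problems. \emph{Soviet Math. Dokl.}, 8:593--597, 1967.

\bibitem{WS2016} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.

\bibitem{Wu2026} Y.~Wu, Q.~Luo, and Y.~Ouyang. Parameter-free first-order method for constrained variational inequalities. arXiv:2611.00229.

\bibitem{Yao2026} Y.~Yao, L.~O. Jolaoso, Y.~Shehu, and J.-C. Yao. Primal methods for constrained variational inequalities: Optimal rates, feasibility trade-offs, and lower bounds. arXiv:2609.32981.

\bibitem{Zhang2025} L.~Zhang, N.~He, and M.~Muehlebach. Primal methods for variational inequality problems with functional constraints. arXiv:2403.12859.

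\bibitem{ZhangLan} Z.~Zhang and G.~Lan. Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807.

\bibitem{Zhou2025} D.~Zhou, H.~Chen, S.~Ma, and J.~Yang. On the convergence of constrained gradient method. arXiv:2511.17430.

\end{thebibliography}
\end{document}
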